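\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Weakly Nonlinear Imitation Can Defeat Social Learning on Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study social learning by agents who exchange only binary decisions and imitate their neighbors. For the evolutionary game of Cao and Liu, mean field analysis predicts that a regular network, started from random guesses, reaches the decision of the centralized detector. We prove that this prediction fails on some networks, and that every weakly nonlinear imitation rule fails in the same way. Fix a degree $k\geq3$ and any nonzero perturbation of proportional imitation that depends on the number of neighbors holding each decision, treats the two decisions symmetrically and respects unanimous neighborhoods. We construct arbitrarily large undirected $k$-regular networks on which influence travels in one direction, provided that the perturbation is weak enough and the private biases are small relative to it. A unanimous group at one end, whose size does not depend on the network size, then dictates the consensus with high probability. For small enough perturbations and relative biases, the error probability from random guesses is arbitrarily close to $1/2$ at every network size, even if every agent's signal favors the true state.
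\end{abstract}

\section{Introduction}

A basic question in social learning is whether many poorly informed agents can reach a well informed decision by observing one another. It arises in distributed detection over sensor networks as well as in the study of opinions in social networks.

The existing answers fall into two groups. When agents act once and in sequence, a few early agents can start an information cascade that everyone else follows \cite{bhw,adlo}. When agents interact repeatedly over an undirected network of bounded degree, no order of influence is built in, and most results are positive. Agents who average their beliefs learn the state in large networks \cite{gj}, and so do Bayesian agents under mild conditions on the signals \cite{mst}. Under proportional imitation, i.e., the voter model, a group wins with probability equal to its share of the total degree \cite{hp}. Majority dynamics admits controlling groups of constant size \cite{berger} and can fail to aggregate information \cite{mnt}. However, these examples use unbounded degrees, and on bounded degree graphs of slow growth majority dynamics retains the information \cite{tt}. Imitation can also sustain errors in spite of a corrective field, as in the energy based model of \cite{niu}.

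Cao and Liu \cite{cl} proposed a method in the second group that, like the gossip method of \cite{wd}, communicates only binary decisions. Agents on a regular graph follow a death-birth rule whose fitness combines a private log-likelihood term with a reward $u$ for conformity. Under weak selection and a mean field approximation, their main theorem states that the network, started from random guesses, converges to the centralized decision for any $u$. The approximation sees the network only through its degree. It leaves open whether the actual process learns on every connected regular network.

In this work, we answer this question in the negative, for every degree $k\geq3$ and every $u>0$, when selection and signals are sufficiently weak. More generally, for each weakly nonlinear imitation rule in the class defined in Section II, we construct a periodic undirected chain on which the boundary between the two decisions drifts in a fixed direction, whichever decision lies behind it. Borrowing a term from physics \cite{reimann}, we call such a chain a ratchet. The drift overcomes small private biases, so the agents at one end play the role of the first movers of a cascade. The error does more than persist: it invades an arbitrarily large population in which every agent both holds and privately favors the correct decision.

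Several of our tools have precedents. Weak perturbations of the voter model were analyzed through coalescing random walks in \cite{cdp,allen}. Our limiting island process is the structured coalescent \cite{notohara}, and the limit is of the type studied in \cite{oliveira}. Voter interfaces on $\mathbb{Z}$ are known to be narrow \cite{cd,ssy}, and restarting an attractive system at its edge is a classical device \cite{durrett}. We prove the versions that we need. The new ingredients are a formula for the drift in terms of where random walks merge, and a network on which this drift is provably nonzero.

\section{Problem Formulation}

Consider $N$ agents on a connected undirected $k$-regular graph, $k\geq3$. The state $\theta\in\{0,1\}$ has a uniform prior, and the private signals $s_v$ are independent given $\theta$. Agent $v$ has private belief $p_v=\Pr(\theta=0|s_v)$ and log-likelihood ratio $\lambda_v=\log\frac{1-p_v}{p_v}$.

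\subsection{The Centralized Detector}

The posterior odds of $\theta=1$ given all signals are $\exp(\sum_v\lambda_v)$. The centralized detector therefore decides $1$ when $\sum_v\lambda_v>0$. For identically distributed informative signals, however weak, its error probability decays exponentially in $N$.

\subsection{Weakly Nonlinear Imitation}

Each agent holds a decision $x_v\in\{0,1\}$ and redraws it at the rings of an independent Poisson clock of rate one. This gives the same sequence of configurations as updating a uniformly chosen agent in each time slot. If $j$ neighbors of $v$ hold decision $1$, then $v$ chooses $1$ with probability
\begin{align}\label{rule}
\frac jk+\eps\big(\varphi(j)+e_v(j)\big).
\end{align}
Here $\eps>0$ is small. The \emph{nonlinearity} $\varphi:\{0,\dots,k\}\to\mathbb{R}$ is common to all agents and satisfies
\begin{align}\label{odd}
\varphi(0)=0,\qquad\varphi(k-j)=-\varphi(j).
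\end{align}
The \emph{biases} $e_v$ carry the private information and satisfy $e_v(0)=e_v(k)=0$. We say that they are \emph{at most} $\delta$ if $|e_v(j)|\leq\delta$ for all $v$ and $j$. Subject to these conditions, they may depend arbitrarily on the signals, on time and on the past. The case $\eps=0$ is the voter model, whose expectation is denoted by $\E^0$.

In the game of \cite{cl}, with selection strength $\alpha$, agent $v$ assigns to the two decisions the fitnesses
\begin{align*}
\pi_0&=1-\alpha+\alpha[(k-j)u-k\log(1-p_v)],\\
\pi_1&=1-\alpha+\alpha[ju-k\log p_v].
\end{align*}
With $y=j/k$, she chooses $1$ with probability
\begin{align}\label{db}
\frac{y\pi_1}{y\pi_1+(1-y)\pi_0}=y+\alpha k\,y(1-y)\frac{\lambda_v+u(2y-1)}{y\pi_1+(1-y)\pi_0}.
\end{align}
For fixed $u>0$ and $|\lambda_v|\leq u$, this has the form \eqref{rule} with
\begin{align}\label{match}
\eps=\alpha ku,\qquad\varphi(j)=y(1-y)(2y-1),\qquad|e_v|\leq\frac{|\lambda_v|}{4u}+O(\alpha).
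\end{align}
This $\varphi$ is nonzero because $k\geq3$.

We use the duality of the voter model \cite{liggett}: the decisions at time $t$ are distributed as the initial decisions at the positions, at time $t$, of coalescing simple random walks of rate one started from the agents. Below, $c$ and $C$ are positive constants that may change from line to line.

\section{Network Construction and Drift Analysis}

In this section, we fix a nonzero $\varphi$ satisfying \eqref{odd} and build a chain on which it produces a drift. The chain is made of large and small communities. The small community collects the influence arriving from one side and passes it on in occasional batches. Under a linear rule, batching changes nothing. Under a nonlinear rule, the large community responds differently to a batch, so influence is transmitted better in one direction than in the other.

\subsection{The Networks}

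A \emph{unit} is a $k$-regular graph with two disjoint marked edges, called left and right. To join two units, we delete the right edge $zz'$ of the first and the left edge $oo'$ of the second, and add the edges $zo$ and $z'o'$. This preserves all degrees. A \emph{bead} is the unit $K_{k+1}$, and a \emph{wire} is a string of beads.

For large even $M$, fix $3$-edge-connected $k$-regular graphs on $M$ vertices whose edge expansion is bounded below and which converge locally to the $k$-regular tree. Random regular graphs have these properties \cite{bollobas,wormald}. In each, mark two edges whose distance tends to infinity and around which the graph is a tree up to a radius tending to infinity. We call these units \emph{islands}. An island keeps at least one third of its edge expansion when its marked edges are deleted.

Given integers $2\leq r\leq\ell$ and $\rho\in(0,1]$, a \emph{cell} is the string
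\begin{align*}
(\ell\text{ beads}),\quad B,\quad(r\text{ beads}),\quad S,\quad(\ell\text{ beads}),
\end{align*}
where $B$ and $S$ are islands of sizes $M$ and $2\lfloor\rho M/2\rfloor$. Let $\G$ be the string of cells indexed by $\mathbb{Z}$, and let $G_L$ be the string of cells $1,\dots,L$, with its two outermost marked edges kept. These graphs are connected and $k$-regular. Their islands are separated alternately by \emph{short} wires of $r$ beads and \emph{long} wires of $2\ell$ beads. We write $n$ for the size of a cell and $\iota(v)$ for the index of the cell containing $v$.

Among functions on $\G$ that increase by one under the shift by a cell, let $h$ minimize the sum of squared differences over the edges of one period. Then $h$ is harmonic and unique up to a constant. A function that grows linearly along the long wires shows that this energy is at most $C/\ell$. Effective resistances within two consecutive cells are at most $C\ell$. Hence $h$ varies by at most $H$ on two consecutive cells, where $H\geq1$ does not depend on $r,\ell,\rho,M$. We normalize $h$ so that $|h-\iota|\leq H$.

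The two edges joining adjacent beads are exchanged by an automorphism that fixes all other vertices. Thus $h$ has the same value at their left ends, and the same larger value at their right ends. It follows that, on $G_L$, $h$ is harmonic except at the two end edges, where its drift points inward.

\begin{lem}\label{pairs}
Fix a cell. Let $X,X'$ be coalescing walks, $D_t=h(X_t)-h(X'_t)$ and $t\geq1$.

(a) On $\G$, $\Pr(\max_{s\leq t}|h(X_s)-h(X_0)|\geq z)\leq Ce^{-z/\sqrt t}$.

(b) On $\G$, $\E D_t^+\leq D_0^++Ce^{-c|D_0|/\sqrt t}$.

(c) On $\G$ and on every $G_L$, if $X_0$ and $X'_0$ are adjacent, then $\Pr(X_t\neq X'_t)\leq C/\sqrt t$, uniformly in $L$.
\end{lem}
\begin{proof}
Part (a) is the exponential maximal inequality for the martingale $h(X_t)$, whose jumps are bounded and occur at rate one.

Start a \emph{trial} whenever $|D|\leq2H$, the walks have not met and no trial is running. End it when they meet or $|D|>10H$. Each trial ends in a meeting with probability at least some $p_*>0$, and has bounded expected duration. A trial raises $D^+$ by at most $11H$. Outside trials no jump changes the sign of $D$, so $D^+$ evolves as a martingale on $\G$. Hence
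\begin{align}\label{trial}
\E D_t^+\leq D_0^++\frac{11H}{p_*}\Pr(\text{a trial starts by time }t),
\end{align}
and (a) gives (b).

For (c), note that $|D|$ is a supermartingale outside trials on $G_L$ as well, because the drift at the ends points inward. Let $z\geq11H$, and let $\sigma$ be the first time that the walks meet or $|D|\geq z$. As above, $\E|D_\sigma|\leq C$, so $\Pr(|D_\sigma|\geq z)\leq C/z$. The function $g(s)=s(4z-s)$ is increasing on $[0,2z]$ and has $g''=-2$. Each trial raises $g(|D|)$ by at most $Cz$. Therefore the sum of the squared jumps of $D$ up to $\sigma$ has mean at most $Cz$. In each unit of time, with probability at least $c$, either $\sigma$ occurs or $X$ crosses between two beads, which changes $D$ by at least $c$. Thus $\E\sigma\leq Cz$ and $\Pr(X_t\neq X'_t)\leq C/z+Cz/t$. Take $z=\max(\sqrt t,11H)$.
\end{proof}

\subsection{The Limit of Large Islands}

A system of $k$ coalescing walks partitions $\{1,\dots,k\}$ into \emph{blocks} of walks that have merged. The \emph{island chain} is the following Markov process of blocks located on the islands of $\G$.
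\begin{center}
\begin{tabular}{l|c|c}
Event & Rate in a copy of $B$ & Rate in a copy of $S$\\\hline
two given blocks merge & $\kappa$ & $\kappa'/\rho$\\
a given block crosses the short wire & $a$ & $a/\rho$\\
a given block crosses the long wire & $a'$ & $a'/\rho$
\end{tabular}
\end{center}

\begin{lem}\label{limit}
There are a constant $\kappa>0$ and a random partition $\Pi$, equal to the partition into singletons with positive probability, with the following property. For any fixed $r,\ell,\rho$, there is a sequence $M\to\infty$ along which the statements below hold, with $\kappa'$, $ra$ and $\ell a'$ in an interval $[c_1,c_2]\subset(0,\infty)$ independent of $r,\ell,\rho$.

(a) The mean of $h$ on $S$ minus its mean on $B$ tends to $\Delta=a'/(a+a')$.

(b) With time measured in units of $M$, the coalescing walks from the $k$ neighbors of a uniform vertex $v$ of an island converge to the island chain, started in that island from a random partition. For $B$, this partition is $\Pi$. At $v$ and at each merger site, $h$ differs from its mean on the island by $o(1)$ in probability.

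(c) Walks started at arbitrary vertices follow the same limit after a time $o(M)$. With probability tending to one, each moves by at most one cell during that time.
\end{lem}
\begin{proof}
Put $W=\sqrt M$ and $W'=\log^2M$. The \emph{island walk} on an island $I$ suppresses the jumps that leave $I$. By expansion, its transition probabilities at time $t$ are within $e^{-ct}$ of $1/|I|$. Integrating this bound shows that the probability of reaching a given distant vertex by time $W$ tends to zero as the distance and $M$ grow. The same holds for the probability that two distant walks meet by time $W$.

On the tree, a walk stays forever in its initial branch with positive probability. Consequently, for large $M$, each of the following \emph{escapes} has probability at least a constant depending only on $k$:
\begin{itemize}
\item a walk at a marked vertex moves into its island and visits no marked vertex again by time $W$;
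\item in a tree-like part of an island, walks at the ends of an edge, or at the $k$ neighbors of a vertex, do not meet by time $W$.
\end{itemize}
Let $\J$ consist of the wires and the marked vertices. It has $O(1)$ vertices per cell. By the first escape, any walk visits $\J$ only $O(1)$ times in expectation by time $W$. Within this time it therefore traverses an island, from one marked edge to the other, with probability $o(1)$, and the number of such traversals has a geometric tail.

Divide time into windows of length $W$. Suppose that at the start of a window the blocks are independent and uniform on their islands, and run an independent walk from each. Counting measure is stationary, so each walk is at any given vertex with probability $O(1/M)$ at all times. In an interval of length $s\in[1,W]$, a walk thus visits $\J$ with probability $O(s/M)$, and it meets any given path having $O(s)$ jumps with probability $O(s/M)$.

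Consider the events ``walk $i$ visits $\J$'' and ``walks $i,i'$ meet.'' Two distinct such events occur in the window with probability $O(W^2/M^2)=O(1/M)$. Some such event occurs during the last $W'$ time units with probability $O(W'/M)$. Independent island walks mix to within $M^{-10}$ in time $W'$. Hence, up to an error $O(W'/M)$, the blocks are again independent and uniform on their islands at the end of the window, given the transition that took place. Over $O(M/W)$ windows these errors sum to $o(1)$. The partition and the islands at the ends of windows can thus be coupled with a Markov chain, and it remains to estimate its transition probabilities.

Two blocks in $I$ meet during a window with probability at most $CW/|I|$. Decomposing at their last meeting and using the second escape gives the lower bound $cW/|I|$. Up to an error $O(1/M)$, this probability can be computed with island walks.

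For adjacent islands $I,I'$, reversibility gives $|I|\Pr(I\to I')=|I'|\Pr(I'\to I)$. Suppose that the wire between them has $m$ beads. An excursion from $I$ into the wire reaches $I'$ with probability of order $1/m$, since the resistance of the wire is of order $m$. At every time in the window, the walk is at a given marked vertex $z$ of $I$ with probability $\Pr_z(X_t\in I)/|I|\in[c/|I|,1/|I|]$. Counting excursions gives $\Pr(I\to I')\leq CW/(m|I|)$. Decomposing at the last departure from $I$ and using the first escape gives a lower bound of the same order. A move across more than one wire has probability $o(W/M)$.

Multiplying these probabilities by $M/W$ and passing to a subsequence yields the stated rates.

We turn to the first window. In (b), with probability $1-o(1)$, the walks avoid $\J$ throughout it and do not meet in its second half. They end it independent and uniform, up to an error $o(1)$. By the second escape, they are all distinct with probability bounded below. The law of this first partition in $B$, like the merging probability in $B$, is determined by the island walk on $B$. We can therefore fix $\Pi$ and $\kappa$ by choosing a subsequence before $r,\ell,\rho$. In (c), the expected number of visits to $\J$ is $O(1)$. So some deterministic interval of length $W'$ in the first window is free of visits with probability $1-o(1)$, and the walks mix during it.

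Finally, the Poincar\'e inequality bounds the sum of the squared deviations of $h$ from its mean on an island by $O(1)$. Thus $h$ is within $o(1)$ of that mean at all but $o(M)$ vertices. Over $O(M)$ time, a given vertex is a merger site with probability $O(1/M)$, apart from the coupling errors. For the initial mergers, this follows by summing $p_t(z,v)p_t(z',v)$ over the starting pairs $z,z'$ and integrating over $[0,W]$. This proves the last claim of (b). Applying the martingale property of $h$ to one window, from the uniform law on $B$, gives $a\Delta=a'(1-\Delta)$, which is (a).
\end{proof}

\subsection{The Drift}

The \emph{step at} $i$ is the configuration equal to $1$ on the cells $\leq i$ and to $0$ elsewhere. Run the voter model on $\G$ from the step at $0$, let $j_v(t)$ be the number of neighbors of $v$ holding $1$, and define
\begin{align*}
V(t)=\E^0\sum_{v\in\G}\varphi(j_v(t)).
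\end{align*}
To first order in $\eps$, the nonlinearity adds ones at rate $\eps V(t)$.

\begin{lem}\label{drift}
There is a cell such that, after reflecting the chain if necessary, $\liminf_{t\to\infty}V(t)>0$.
\end{lem}
\begin{proof}
\emph{Step 1: a formula for the drift.} For $z\in\mathbb{R}^k$, put
\begin{align*}
\Psi(z)=\int_{\mathbb{R}}\varphi(\#\{i:z_i\leq s\})\,ds.
\end{align*}
This function is Lipschitz, and $|\Psi(z)|\leq C(\max_iz_i-\min_iz_i)$. Under $\E_v$, let $\mathbf X_t$ be the vector of coalescing walks from the neighbors of $v$. Duality and translation invariance give $V(t)=\sum_{\iota(v)=0}\E_v\Psi(\iota(\mathbf X_t))$. The walks eventually coalesce, so we may replace $\iota$ by $h$:
\begin{align}\label{dual}
V(t)=\sum_{\iota(v)=0}\E_v\Psi(h(\mathbf X_t))+o(1)\qquad(t\to\infty).
\end{align}
Let $X_t^Q$ be the position of block $Q$, and define
\begin{align*}
Y_t=-\sum_Q\varphi(|Q|)\big(h(X_t^Q)-h(v)\big).
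\end{align*}
By harmonicity, $Y_0=0$. By \eqref{odd}, $Y_t=\Psi(h(\mathbf X_t))$ whenever there are at most two blocks. Give a merger of $Q$ and $Q'$ the weight
\begin{align*}
\mu=\varphi(|Q|+|Q'|)-\varphi(|Q|)-\varphi(|Q'|).
\end{align*}
The final merger has weight zero. The process $Y$ is a martingale apart from an additional jump $-\mu(h(z)-h(v))$ at each merger, where $z$ is the merger site.

Let $\sigma$ be the first time that at most two blocks remain or some block leaves the cells $-2,\dots,2$. Let $\mathcal{B}$ be the event that three or more blocks remain at $\sigma$. Off $\mathcal{B}$, the process $\Psi(h(\mathbf X_t))=Y_t$ is a martingale after $\sigma$. On $\mathcal{B}$, $Y_\sigma$ is bounded, and \eqref{trial} bounds the conditional mean of $|\Psi(h(\mathbf X_t))|$ by $C/p_*$. Hence
\begin{align}\label{formula}
\limsup_{t\to\infty}\Big|\E_v\Psi(h(\mathbf X_t))+\E_v\sum_{\text{mergers up to }\sigma}\mu\,(h(z)-h(v))\Big|\leq\frac C{p_*}\Pr\nolimits_v(\mathcal{B}),
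\end{align}
where $C$ does not depend on $r,\ell,\rho,M$.

\emph{Step 2: two isolated islands.} Consider the island chain with $a'=0$. Let $w_B$ be the expected total weight of the mergers in $S$, starting in $B$ from $\Pi$. Let $w_S$ be the expected total weight of the mergers in $B$, starting in $S$ from any partition. Put $\tau=a/\rho$, and let $a\to0$ with $\tau$ in a compact subset of $(0,\infty)$. All estimates in this step are uniform in $\tau$ and in $\kappa'\in[c_1,c_2]$.

From $S$, a merger of nonzero weight in $B$ requires two crossings while at least three blocks remain. Until the second crossing, at least two blocks are in $S$. They merge at rate at least $\kappa'/\rho$, whereas crossings occur at rate at most $ka/\rho$. Thus $w_S=O(a^2)$.

To compute $w_B$, write $\varphi(j)=\sum_{i=1}^\nu\beta_i\binom ji$ with $\nu\leq k$ and $\beta_\nu\neq0$. A polynomial of degree at most two that vanishes at $0$ and $k$ is invariant under $j\mapsto k-j$, so \eqref{odd} forces $\nu\geq3$. The weight of a merger is the sum of $\beta_{|U|}$ over the sets $U$ that it unites into one block for the first time. Therefore
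\begin{align}\label{wb}
w_B=\sum_{U\subset\{1,\dots,k\},\,2\leq|U|\leq\nu}\beta_{|U|}\Pr(U\text{ is first united in }S).
\end{align}
The blocks that meet $U$ form an island chain themselves. Suppose that initially there are $m$ of them, and put $\kappa_i=\kappa\binom i2$. They unite in bounded expected time from any state, so three crossings from $B$ to $S$ have probability $O(a^3)$. With only two such crossings, $U$ is first united in $S$ exactly when the following events occur, for some $i\in\{2,\dots,m\}$.
\begin{itemize}
\item One block crosses while $i$ blocks remain. This has probability $(1+o(1))ia/\kappa_i$.
\item The other $i-1$ blocks unite in $B$ before it returns. This has probability $(1+o(1))\prod_{l=2}^{i-1}\kappa_l/(\kappa_l+\tau)$.
\item Their union also crosses before it returns, and the two blocks merge in $S$. This has probability $(1+o(1))a/\tau$.
\end{itemize}
Given $m$, the probability in \eqref{wb} is thus $a^2\sum_{i=2}^mF_i(\tau)+o(a^2)$, where
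\begin{align*}
F_i(\tau)=\frac{i}{\kappa_i\tau}\prod_{l=2}^{i-1}\frac{\kappa_l}{\kappa_l+\tau}.
\end{align*}
It follows that $w_B=a^2F(\tau)+o(a^2)$, where $F$ is a linear combination of $F_2,\dots,F_\nu$ determined by $\varphi$, $\kappa$ and $\Pi$. The coefficient of $F_\nu$ is
\begin{align*}
\beta_\nu\sum_{|U|=\nu}\Pr(\text{the elements of }U\text{ lie in distinct blocks of }\Pi)\neq0.
\end{align*}
Only $F_\nu$ has a pole at $-\kappa_{\nu-1}$. Hence $F$ is a nonzero rational function, and it has no zero on some interval $[\tau_0,\infty)$ with $\tau_0>0$.

Take $\rho=c_1/(r\tau_0)$. Then $\tau\in[\tau_0,c_2\tau_0/c_1]$ for every $a\in[c_1/r,c_2/r]$. As $r\to\infty$, we have $|w_B|\geq ca^2$, while $\rho w_S=O(a^3)$. We fix $r$, and with it $\rho$, so that
\begin{align}\label{gap}
|w_B-\rho w_S|\geq c_3>0
\end{align}
for all rates $a,\kappa'$ allowed by Lemma \ref{limit}.

\emph{Step 3: the long wires.} Let $\ell$ be large, so that $a'$ is small. Constants may now depend on $r$ and $\rho$, but not on $\ell$.

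Consider two blocks of the island chain that are a bounded number of cells apart. With probability bounded below uniformly in small $a'$, each long crossing brings them closer until they share a cell, and they then merge before the next long crossing. By Lemma \ref{limit}(c), $p_*\geq c$ for all large $M$ in our sequence.

While at least three blocks remain and at most one long crossing has occurred, two blocks are in the initial cell, and a merger takes place within bounded expected time. So the probability of one long crossing before only two blocks remain is $O(a')$, and that of two is $O(a'^2)$. Two are needed for $\mathcal{B}$, and also for a merger outside the initial cell up to time $\sigma$. Inside the initial cell, the limiting value of $h(z)-h(v)$ is $0$ or $\pm\Delta$, and $\Delta=O(a')$.

By Lemma \ref{limit}, the expected sum in \eqref{formula} therefore averages to $\Delta w_B+O(a'^2)+o(1)$ over $v\in B$, and to $-\Delta w_S+O(a'^2)+o(1)$ over $v\in S$. The wire vertices contribute $o(M)$ to \eqref{dual}. Thus
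\begin{align*}
\limsup_{M\to\infty}\limsup_{t\to\infty}\Big|\frac{V(t)}M+\frac{a'}{a+a'}(w_B-\rho w_S)\Big|\leq Ca'^2.
\end{align*}
By \eqref{gap}, if we take $\ell$ large and then $M$ large, $V(t)$ eventually has constant sign and stays bounded away from zero. Reflecting the chain has the same effect as exchanging the two decisions in the step, and so changes the sign of $V$ by \eqref{odd}.
\end{proof}

\section{Equilibrium Analysis}

In this section, we fix the chain of Lemma \ref{drift} and determine which consensus is reached on $G_L$. If the chain was reflected, we reverse $\iota$ and $h$ accordingly. Constants may depend on $\varphi$ and on the cell, but not on $\eps$ or $L$, and $\eps$ is always sufficiently small.

Call a process \emph{admissible} if agents choose $1$ with probability $j/k+\eps\psi_v(j)$, where $\psi_v(0)=\psi_v(k)=0$ and $|\psi_v|\leq C_0:=2\max|\varphi|+1$. The functions $\psi_v$ may depend on the past. Each agent then flips at $1+O(\eps)$ times her voter rate, which is the fraction of her neighbors who disagree with her. Let the \emph{activity} $A_t$ be the integral over $[0,t]$ of the sum of the voter rates. We use three facts.
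\begin{itemize}
\item \texttt{F1} The total voter rates of upward and downward flips are equal. Hence, with $A$ as the clock, the number of ones moves up and down at rates $1/2+O(\eps)$. In particular, a finite network reaches consensus almost surely.
\item \texttt{F2} Suppose that $\psi$ depends on $j$ alone. Then $j/k+\eps\psi(j)$ is increasing in $j$. By the standard coupling \cite{liggett}, a process with a larger initial configuration and larger probabilities stays above this one.
\item \texttt{F3} Suppose that the functions $\psi$ of two admissible processes differ by at most $\delta$. Let $Z$ be the likelihood ratio of the second with respect to the first, up to a stopping time at which $A\leq A^*$. Then, under the first, $\E Z^p\leq\exp(Cp^2\eps^2\delta^2A^*)$ for $1\leq|p|\leq1/(\eps\delta)$.
\end{itemize}
To see \texttt{F3}, let $\varrho_v=1+O(\eps\delta)$ be the ratio of the two flip rates at $v$. Then $Z^p$ is a nonnegative local martingale times the exponential of the integral of $\varrho_v^p-1-p(\varrho_v-1)=O(p^2\eps^2\delta^2)$ against the flip rates.

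\subsection{Motion of the Front}

Let the \emph{front} $R_t$ be the largest $i$ such that all agents in cells $\leq i$ hold $1$. Put $t_0=\eps^{-7/4}$ and $b=\lceil t_0^{0.51}\rceil$, so that $\eps b\to0$. Start on $\G$ from the step at $0$. Let $\sigma$ be the first of three times: $t_0$, the first flip in a cell with $|\iota|\geq b$, and the time at which $A$ reaches $t_0^{1.04}$. We call the evolution up to $\sigma$ a \emph{stage}, and put $\xi=R_\sigma$. Then $|\xi|\leq b+1$. A probability is \emph{negligible} if it is smaller than every power of $\eps$.

\begin{lem}\label{front}
For an admissible $\psi$ depending on $j$ alone, $\Pr(\sigma<t_0)$ is negligible, $\E\xi^2\leq Ct_0$ and $\E\xi\geq-C\eps t_0$. Moreover, there is $\delta_0\in(0,1]$ such that $\E\xi\geq c\eps t_0$ for $\psi(j)=\varphi(j)-\delta_0\mathbf 1_{\{0<j<k\}}$.
\end{lem}
\begin{proof}
Let $\Gamma_t$ be the net gain in the number of ones, divided by $n$. Then $\Gamma_t\geq R_t$. We first consider the voter model. Here $\Gamma$ is a martingale. By duality and Lemma \ref{pairs}(b), the expected number of disagreeing edges is bounded in time. Hence $V$ is bounded and
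\begin{align}\label{activity}
n^2\E^0\Gamma_t^2=\E^0A_t\leq Ct.
\end{align}
We claim that, for $t\geq2$,
\begin{align}\label{zone}
\E^0(\Gamma_t-R_t)\leq Ct^{1/3}.
\end{align}
By duality and translation invariance, $-R_t$ is distributed as the largest cell index occupied at time $t$ by coalescing walks started from all cells $\leq0$. Let $\Xi$ be the set that they occupy at time $s=\sqrt t$.

The expected number of points of $\Xi$ in any cell is at most $C/\sqrt s$. To see this, start walks from all of $\G$. Those from $m$ consecutive cells form at most one more block than the number of edges in these cells whose two walks have not met. Apply Lemma \ref{pairs}(c), divide by $m$ and let $m\to\infty$. The boundary effects vanish by Lemma \ref{pairs}(a).

At time $s$, add a walk $X^o$ at a vertex $o$ with $h(o)=t^{1/3}+O(1)$. If $X^z$ is the walk located at $z\in\Xi$ at time $s$, then
\begin{align*}
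\max_{z\in\Xi}h(X^z_t)\leq h(X^o_t)+\sum_{z\in\Xi}\big(h(X^z_t)-h(X^o_t)\big)^+.
\end{align*}
By Lemma \ref{pairs}(b), the mean of the right side is at most
\begin{align*}
h(o)+\E\sum_{z\in\Xi}(h(z)-h(o))^++C\,\E\sum_{z\in\Xi}e^{-c|h(z)-h(o)|/\sqrt t}.
\end{align*}
The second term is bounded by Lemma \ref{pairs}(a), since $\sqrt s=t^{1/4}$. The third is at most $C\sqrt{t/s}=Ct^{1/4}$. This proves \eqref{zone}.

An agent who flips keeps her new decision for one time unit with probability at least $e^{-1}$. So duality and Lemma \ref{pairs}(a) show that a flip in a cell with $|\iota|\geq b$ by time $t_0$ has negligible probability. Until such a flip, $n\Gamma$ is a symmetric walk in the clock $A$, confined to an interval of length $O(b)$. It stays confined for activity $t_0^{1.04}$ with negligible probability. Hence $\sigma<t_0$ has negligible probability in the voter model. The affected region grows at most at a Poisson speed, so all the quantities here have moments polynomial in $t_0$. Replacing $t_0$ by $\sigma$ thus changes their expectations by $o(1)$.

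We now pass to the process with $\psi$. Since $\eps^2t_0^{1.04}=\eps^{0.18}$, \texttt{F3} with $p=\pm\eps^{-0.09}$ shows that $|\log Z|\leq\eps^{0.05}$, except with negligible probability. With $p=2$, it shows that negligible events of the stage remain negligible. Therefore $\E f=\E^0f+o(\E^0|f|)+o(1)$ for every functional $f$ of the stage that is bounded by a power of $1/\eps$.

Together with \eqref{activity}, \eqref{zone} and $0\leq\Gamma_\sigma-\xi\leq2b+2$, this gives
\begin{align*}
\E(\Gamma_\sigma-\xi)\leq Ct_0^{1/3},\qquad\E\xi^2\leq Ct_0+Cbt_0^{1/3}\leq Ct_0.
\end{align*}
The linear part of the rule does not change the expected number of ones, so
\begin{align*}
n\E\Gamma_\sigma=\eps\E\int_0^\sigma\sum_v\psi(j_v(s))\,ds=\eps\int_0^{t_0}\E^0\sum_v\psi(j_v(s))\,ds+o(\eps t_0).
\end{align*}
An agent with $0<j_v<k$ has a disagreeing neighbor, so the last integrand is bounded. For the special $\psi$, it is at least $V(s)-C\delta_0$. By Lemma \ref{drift}, this exceeds a positive constant for all large $s$ if $\delta_0$ is small. Both bounds on $\E\xi$ follow, because $\eps t_0=t_0^{3/7}\gg t_0^{1/3}$.
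\end{proof}

A stage started on $G_L$ from the step at $i$, with $b+2\leq i\leq L-b-2$, coincides with a stage on $\G$. At its end, the configuration lies above the step at $i+\xi$, and by \texttt{F2} we may restart from that step. Thus, while it is in this range, the front at the ends of stages dominates a random walk with independent increments distributed as $\xi$.

\begin{lem}\label{speed}
For all $K,\eta>0$, there is $K'$ such that the following holds for small $\eps$. If an admissible process on $G_L$ starts with a common decision on the cells $\leq m$, then with probability at least $1-\eta$ the cells $\leq m-K'/\eps$ keep it throughout $[0,K/\eps^2]$. The same holds with left and right exchanged.
\end{lem}
\begin{proof}
By symmetry, let the decision be $1$. By \texttt{F2}, we may take $\psi=-C_0\mathbf 1_{\{0<j<k\}}$. Run $\lceil K/(\eps^2t_0)\rceil$ stages, lowering the starting point of a stage to $L-b-2$ whenever it is larger. Except with negligible probability, all of them last for time $t_0$. By Lemma \ref{front}, the means of any consecutive increments sum to at least $-CK/\eps$, and the total variance is at most $CK/\eps^2$. Kolmogorov's inequality bounds the largest decline of the partial sums by $K'/(2\eps)$ with probability at least $1-\eta/2$, if $K'$ is large. Within a stage, the front loses at most $b+1=o(1/\eps)$ cells. The bounds used here do not involve the sign of $V$, so they also hold for the reflected chain.
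\end{proof}

\subsection{The Final Consensus}

We can now state the main theorem of this paper.

\begin{thm}\label{main}
Let $k\geq3$, and let $\varphi\neq0$ satisfy \eqref{odd}. There are connected undirected $k$-regular networks $G_1,G_2,\dots$, where $G_L$ consists of $L$ cells of a fixed size $n$, on which the process \eqref{rule} has the following properties.

(i) There are $\eps_0,\delta_0,\gamma>0$ such that, if $0<\eps\leq\eps_0$ and the biases are at most $\delta_0$, the following holds for all $d\leq L$. If the first $d$ cells initially hold a common decision, then, whatever the other agents hold,
\begin{align*}
\Pr(\text{the consensus is the opposite decision})\leq2e^{-\gamma\eps d}+C_\eps e^{-\gamma\eps L},
\end{align*}
where $C_\eps$ does not depend on $d$ or $L$.

(ii) For every $\eta>0$, there are $\eps_1,\delta_1>0$ such that the following holds for every $L$. If $0<\eps\leq\eps_1$, the biases are at most $\delta_1$ and the initial decisions are independent fair coin tosses, then each consensus is reached with probability at least $1/2-\eta$.
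\end{thm}
\begin{proof}
The assumptions are symmetric in the two decisions, so it suffices to bound the probability of consensus on $1$ from below. Denote by $P_\delta$ the process with $\psi=\varphi-\delta\mathbf 1_{\{0<j<k\}}$. By \texttt{F2}, every process with biases at most $\delta$ dominates $P_\delta$.

(i) Let $q(d)$ be the probability that $P_{\delta_0}$, started on $G_L$ from the step at $d$, ends at $0$. It is nonincreasing in $d$. By Lemma \ref{front} and $\eps b\to0$, for a small constant $\gamma$,
\begin{align*}
\E e^{-\gamma\eps\xi}\leq1-c\gamma\eps^2t_0+C\gamma^2\eps^2t_0\leq1.
\end{align*}
Put $L'=L-b-1$. Stop the comparison walk when it is at most $b+1$ or at least $L'$. Optional stopping gives
\begin{align}\label{q}
q(d)\leq e^{-\gamma\eps(d-b-1)}+q(L')\leq2e^{-\gamma\eps d}+q(L').
\end{align}
Here we assume $L'\geq b+3$, as smaller $L$ are covered by enlarging $C_\eps$.

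The step at $L'$ has $n(b+1)$ zeros. By \texttt{F1}, with probability at least $p=3^{-n(b+1)}$, they all disappear before any downward flip. Otherwise, just after the first downward flip, the configuration lies above the step at $L'-1$. Hence
\begin{align*}
q(L')\leq(1-p)q(L'-1)\leq(1-p)\big(2e^{-\gamma\eps(L'-1)}+q(L')\big).
\end{align*}
This gives $q(L')\leq C_\eps e^{-\gamma\eps L}$ and proves (i).

For (ii), we also need a bound that is uniform in $\eps$. If $L\geq1/\eps$, then \texttt{F1} and the gambler's ruin formula show that $n(b+1)$ zeros grow to $\lfloor1/\eps\rfloor$ with probability at most $C\eps b$. Thus
\begin{align}\label{qq}
q(L')\leq C\eps b=o(1)\qquad(L\geq1/\eps).
\end{align}

(ii) The constants $K_1,K_2,\dots$ below depend on $\eta$, but not on $\eps$, $\delta_1$ or $L$. Let $d=\lceil K_1/\eps\rceil$, and call the first $\min(d,L)$ cells the \emph{head}. By \eqref{q} and \eqref{qq}, we can choose $K_1\geq1$ so that, for small $\eps$ and all $\delta\leq\delta_0$, a head of ones leads $P_\delta$ to consensus on $1$ with probability at least $1-\eta$.

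We first show that, under the unbiased process $P_0$, the head soon becomes unanimous. Let $T=K_2d^2$. If $K_2$ is large, then Lemma \ref{pairs}(c), summed over the $O(d)$ edges of the head, shows that all walks from the head coalesce by time $T$ with probability at least $3/4$. The drift of $(h(X_t)-\min_{G_L}h)^2$ is bounded above. So, if $K_3$ is large, a given walk from the head is in the first $K_3d$ cells at time $T$ with probability at least $3/4$.

Consequently, for any configuration $x$, there is $i\in\{0,1\}$ such that, with probability at least $1/4$, all these walks end at one vertex of the first $K_3d$ cells at which $x$ equals $i$. Replace $x$ by $1-i$ outside those cells. From this modified configuration, the voter model has a head equal to $i$ at time $T$ with probability at least $1/4$. The number of agents holding $i$ is a symmetric walk started below $nK_3d$, so the total activity is less than $K_4d^2$ with probability at least $7/8$.

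Since $\eps d$ is bounded, \texttt{F3} with $p=2$ and the Cauchy--Schwarz inequality show that, under $P_0$, the head equals $i$ at time $T$ with probability at least some $c(\eta)>0$. By \texttt{F2}, the same is true from $x$ itself. Hence there is an integer $K_5$ such that, with probability at least $1-\eta$, the head is unanimous at one of the times $T,2T,\dots,K_5T$. Both $P_0$ and the initial law are symmetric in the two decisions. So the event $\mathcal{E}$ that the head is all ones at one of these times has probability at least $(1-\eta)/2$.

Next we localize the process. Set the initial decisions beyond the first $K_6/\eps$ cells to $0$, which can only harm decision $1$. Couple the original and truncated copies of $P_0$ monotonically. If an updating agent sees $j$ ones in the first and $j'\leq j$ in the second, then she has $j-j'$ neighbors at which the copies differ. Her own two decisions then differ with probability
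\begin{align*}
\frac{j-j'}k+\eps\big(\varphi(j)-\varphi(j')\big).
\end{align*}
The difference of the copies is therefore itself an admissible process. By Lemma \ref{speed}, if $K_6$ is large, the copies agree on the head until time $K_5T$ with probability at least $1-\eta$.

By the same lemma, with probability at least $1-\eta$, the ones of the truncated copy stay in the first $K_7/\eps$ cells until that time. By \texttt{F1}, during each interval of activity $\eps^{-2}$, the number of ones is absorbed or exceeds $nK_7/\eps$ with probability bounded below. Thus $A_{K_5T}<K_8\eps^{-2}$ with probability at least $1-2\eta$. For the truncated copy of $P_0$, we obtain
\begin{align*}
\Pr\big(\mathcal{E},\,A_{K_5T}<K_8\eps^{-2}\big)\geq\frac12-4\eta.
\end{align*}

Finally, we restore the bias. Stop both processes at time $K_5T$, or earlier if the activity reaches $K_8\eps^{-2}$. By \texttt{F3}, the total variation distance between $P_0$ and $P_{\delta_1}$ up to this time is at most $(\exp(C\delta_1^2K_8)-1)^{1/2}$. This is less than $\eta$ if $\delta_1\leq\delta_0$ is small. So $\mathcal{E}$ has probability at least $1/2-5\eta$ under $P_{\delta_1}$. By the Markov property and the choice of $K_1$, consensus on $1$ has probability at least $1/2-6\eta$. Replacing $\eta$ by $\eta/6$ completes the proof.
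\end{proof}

\begin{cor}\label{game}
For every $k\geq3$, there are arbitrarily large connected $k$-regular networks with the following property. For every $\eta>0$ there is $\delta>0$, and for every $u>0$ there is then $\alpha_0>0$, such that if $0<\alpha\leq\alpha_0$ and $|\lambda_v|\leq\delta u$ for all $v$, then the game \eqref{db}, started from independent random guesses, disagrees with the centralized detector with probability at least $1/2-\eta$. The constants $\delta$ and $\alpha_0$ do not depend on $N$.
\end{cor}
\begin{proof}
Apply Theorem \ref{main}(ii) to the nonlinearity in \eqref{match}, conditionally on the signals. With $\delta=\min(\delta_1,1)$ and $\alpha$ small, the biases are at most $\delta_1$.
\end{proof}

\begin{rem}
In Corollary \ref{game}, take $\lambda_v=\delta u$ for every $v$. Every agent favors $\theta=1$, and the posterior probability of $\theta=0$ is below $e^{-\delta uN}$. The mean field analysis of \cite[Theorem 1(ii)]{cl} predicts consensus on $1$. Yet the network agrees on $0$ with probability at least $1/2-\eta$, however large it is. Weaker selection does not help, since the bound is uniform over $0<\alpha\leq\alpha_0$. Theorem \ref{main} also allows agents to keep receiving signals, as long as their biases stay within the stated bound.
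\end{rem}

\begin{rem}
The hypothesis $\varphi\neq0$ cannot be removed. Take $\varphi=0$ and $e_v(j)=\delta y(1-y)$ with $y=j/k$, on any connected $k$-regular graph. Let $N_1$ be the number of ones and $I$ the sum of the voter rates. In the voter model, $I$ has drift $4\sum_vy_v(1-y_v)-2I$. Hence $N_1-\eps\delta I/4$ has drift $(\eps\delta/2+O(\eps^2\delta^2))I$ and makes bounded jumps at rate $O(I)$. For small $\eps$, the process $\exp(-c\eps\delta(N_1-\eps\delta I/4))$ is then a supermartingale. From random guesses, consensus on $0$ has probability at most $2e^{-c\eps\delta N}$, for a possibly smaller $c$. Within the class \eqref{odd}, the conclusion of Theorem \ref{main}(ii) thus holds if and only if $\varphi\neq0$.
\end{rem}

\begin{rem}
The networks are designed for the given nonlinearity, and the proof gives no numerical values for the cell size or the thresholds. We make no claim about strong selection, about signals that are strong relative to the conformity, or about the random regular graphs simulated in \cite{cl}.
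\end{rem}

\section{Conclusion}

In this paper, we showed that undirected links, equal degrees and identical symmetric update rules do not protect imitation from information cascades. For every degree $k\geq3$, each sufficiently weak nonlinearity satisfying \eqref{odd} turns some periodic regular network into a ratchet. If the private biases are small relative to the nonlinearity, a group of bounded size at one end determines the consensus with high probability. In particular, with weak selection and weak signals, the social learning game of Cao and Liu does hardly better than a coin toss on these networks, while the error of the centralized detector vanishes exponentially.

\end{document}
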